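# A Short Proof of the Sharp Guarantees for Sketched Nonconvex Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li bounded the error of regularized least squares with a sketched quadratic term, and deduced an estimation rate for sparse regression with nonconvex penalties. Their proof of the rate compares the sketched and unsketched solutions and imports the path-following theory of Wang, Liu and Zhang. We give a direct proof that needs neither step. It rests on one invariant: the iterates remain sparse and inside a Euclidean ball around the true signal. The proof gives a smaller bound under fewer assumptions. We also obtain their general approximation bound from a single identity.

## I. Introduction

Sketching makes a large regression problem cheaper by compressing its data matrix. For $X\in\mathbb R^{n\times d}$ and a possibly nonconvex regularizer $h_\lambda$, consider

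$$\min_{\beta\in\mathbb R^d}\ \tfrac12\|y-X\beta\|_2^2+h_\lambda(\beta).\tag{1}$$

Sketching for Regularized Optimization (SRO), introduced by Yang and Li [1] following the Hessian sketch [2], replaces (1) by

$$\min_{\beta\in\mathbb R^d}\ \tilde{\mathcal L}(\beta)+h_\lambda(\beta),\qquad \tilde{\mathcal L}(\beta)=\tfrac12\|\tilde X\beta\|_2^2-\langle y,X\beta\rangle .\tag{2}$$

Here $\tilde X=PX$ for a random matrix $P\in\mathbb R^{\tilde n\times n}$.

Two theorems are called "main" in [1]: the general approximation bound (Theorem III.2) and the estimation rate for sparse nonconvex learning (Theorem V.5). We prove both. Nearly all the difficulty, and most of our simplification, lies in the second.

### A. Contributions and Main Results

First, Theorem III.1 gives the general bound in a slightly stronger form. The original proof is already short. Ours uses the embedding property once instead of twice.

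Second, Theorem IV.1 contains [1, Theorem V.5]. The original proof uses the general bound, a sparse version of that bound, a net argument, and Theorems 4.7 and 4.8 of [3]. It also asks the reader to repeat the proof of [3, Theorem 5.5]. Our proof consists of one deterministic lemma, proved in full, and standard tail bounds. It removes one of the two error terms of [1], as well as the assumption made there on the sketched matrix.

The closest earlier arguments are the analysis of path following by Xiao and Zhang [4] and its extensions [3], [5]. They pass from an optimality residual to an objective gap, from the gap to $\ell^1$ and prediction errors, and from those errors to sparsity. They also prove geometric convergence, which the estimation theorem does not assert. We replace that chain by the invariance of a Euclidean ball.

The individual tools are known:

- Spurious coordinates are counted through the Euclidean error in [6], for the $\ell^1$ penalty with unit steps and small restricted isometry constants.
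- The three-point inequality for a proximal step is standard; see [7].
- A sketch is treated as an $\ell^\infty$ perturbation of the gradient in [8].

### B. Notations

We write $X^j$ for the $j$-th column of $X$, $r=\operatorname{rank}X$, $\|v\|_X=\|Xv\|_2$, and $E=\tilde X^\top\tilde X-X^\top X$. The number of nonzero entries of $v$ is $\|v\|_0$, and $v_T$ is its restriction to an index set $T$. The Fréchet subdifferential is denoted by $\partial$. A point is *critical* for $f$ if $\partial f$ contains $0$ there.

## II. The SRO Algorithm

SRO draws $P$, forms $\tilde X$, and solves (2). The following property is all we use about $P$.

**Definition II.1.** $P$ is an *$\varepsilon$-embedding* of a subspace $V\subseteq\mathbb R^n$ if $\big|\|Px\|_2^2-\|x\|_2^2\big|\le\varepsilon\|x\|_2^2$ for all $x\in V$.

Equivalently, the compression of the symmetric matrix $P^\top P-I$ to $V$ has operator norm at most $\varepsilon$. Hence

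$$|a^\top Eb|\le\varepsilon\|a\|_X\|b\|_X\qquad\text{whenever } Xa,Xb\in V.\tag{3}$$

We call $P$ *Gaussian* if its entries are independent $\mathcal N(0,1/\tilde n)$ variables. The next lemma is the usual Gaussian embedding bound with explicit constants. All proofs are in the Appendix.

**Lemma II.2.** Fix $K$ subspaces of dimension at most $k$, and let $0<\varepsilon\le1/2$. If $P$ is Gaussian and $\tilde n\ge16\varepsilon^{-2}(k+\log(Kd))$, then with probability at least $1-2/d$ it is an $\varepsilon$-embedding of all of them.

## III. Approximation Error Bounds

For $\nu\in\mathbb R$, the degree of nonconvexity of $h$ at $t$ is defined in [1] as

$$\theta_h(t,\nu)=\sup\left\{\frac{\langle z-t,u-v\rangle-\nu\|z-t\|_2^2}{\|z-t\|_2}\ :\ z\ne t,\ u\in\partial h(t),\ v\in\partial h(z)\right\}.$$

**Theorem III.1.** Let $P$ be an $\varepsilon$-embedding of the column space of $X$. Let $\beta^*$ and $\tilde\beta^*$ be critical points of (1) and (2), and put $\Delta=\tilde\beta^*-\beta^*$. For every $\nu\in\mathbb R$,

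$$\|\Delta\|_X^2-\varepsilon\|\Delta\|_X\|\tilde\beta^*\|_X\le\theta_{h_\lambda}(\beta^*,\nu)\|\Delta\|_2+\nu\|\Delta\|_2^2,\tag{4}$$

where the right side is read as $0$ if $\Delta=0$.

By the triangle inequality, the left side is at least $(1-\varepsilon)\|\Delta\|_X^2-\varepsilon\|\Delta\|_X\|\beta^*\|_X$. An $(\varepsilon,\delta)$ oblivious embedding satisfies the hypothesis with probability at least $1-\delta$, by definition. Thus (4) implies [1, Theorem III.2], with the same sketch sizes.

**Remark III.2.** Critical points are defined in [1] by limiting subgradients, but the proof there uses Fréchet subgradients, as does the definition of $\theta_h$. We follow that proof's convention. Our argument is unchanged if limiting subgradients are used in both definitions. The two notions agree for convex regularizers and for the penalties below.

## IV. Sketching for Sparse Signal Estimation

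As in [1], let $y=X\bar\beta+w/\sqrt n$, with $\max_j\|X^j\|_2\le1$ and $d\ge5$. The entries of $w$ are independent, centered and sub-Gaussian with variance proxy $\sigma^2$. Put $S=\operatorname{supp}\bar\beta$ and $\bar s=|S|\ge1$. The regularizer is

$$h_\lambda(\beta)=\lambda\|\beta\|_1+\sum_jq_\lambda(\beta_j).$$

### A. Sketching for Sparse Nonconvex Learning

**Assumption 1.** There is $\zeta\ge0$ such that, for every $\lambda>0$, the function $q_\lambda$ is differentiable, $q_\lambda'(0)=0$, $|q_\lambda'|\le\lambda$, and all difference quotients of $q'_\lambda$ lie in $[-\zeta,0]$.

This covers the SCAD and MCP penalties. It follows from [1, Assumption 2] with $\zeta=\zeta_-$. The parameter $\zeta_+$ used there is necessarily $0$, because $q'_\lambda$ is bounded.

For an integer $\tilde s$, put $s_0=\bar s+2\tilde s$. Let $\rho_-$ and $\rho_+$ be the minimum and maximum of $\|Xv\|_2^2$ over unit vectors with $\|v\|_0\le s_0$.

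**Assumption 2.** For some $\tilde s$ and some $C'\in(0,1)$,

$$\rho_->0,\qquad \zeta\le C'\rho_-,\qquad \tilde s>144\kappa^2\bar s,\quad\text{where }\kappa=\frac{\rho_+}{\rho_--\zeta}.$$

This is weaker than [1, Assumption 3], which requires $\tilde s>(144\kappa^2+250\kappa)\bar s$. Note that $s_0>289$.

The estimator in [1, Theorem V.5] is the critical point of (2) found by the path-following method of [3], which we now recall. Define

$$g_\lambda(\beta)=\tilde{\mathcal L}(\beta)+\sum_jq_\lambda(\beta_j),\qquad F_\lambda=g_\lambda+\lambda\|\cdot\|_1,\qquad \omega_\lambda(\beta)=\min_{u\in\partial F_\lambda(\beta)}\|u\|_\infty .$$

Given $\beta$ and $L>0$, the *trial point* $\beta^+$ is the minimizer of

$$\psi(z)=g_\lambda(\beta)+\langle\nabla g_\lambda(\beta),z-\beta\rangle+\tfrac L2\|z-\beta\|_2^2+\lambda\|z\|_1 .$$

It is *accepted* if $F_\lambda(\beta^+)\le\psi(\beta^+)$.

> **Algorithm 1 (path following [3]).** The inputs are $\lambda_{\rm tgt}>0$, a tolerance $\tau\in[0,\lambda_{\rm tgt}/4]$, and $L_{\min}>0$.
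>
> 1. Set $\beta=0$, $L=L_{\min}$ and $\lambda_0=\|X^\top y\|_\infty$. If $\lambda_0\le\lambda_{\rm tgt}$, return $0$.
> 2. Choose $\lambda_0>\dots>\lambda_N=\lambda_{\rm tgt}$ with $\lambda_t\ge0.9\lambda_{t-1}$.
> 3. In stage $t=1,\dots,N$, put $\lambda=\lambda_t$ and repeat the following: set $L\leftarrow\max\{L_{\min},L/2\}$, double $L$ as long as the trial point is not accepted, and set $\beta\leftarrow\beta^+$. End the stage when $\omega_\lambda(\beta)\le\lambda/4$ if $t<N$, and when $\omega_\lambda(\beta)\le\tau$ if $t=N$.
> 4. Return $\tilde\beta^*=\beta$. If $\tau=0$ and the last stage never ends, the output is the limit of its iterates.

The choice $\tau=0$ gives an exact critical point. In [3], $L_{\min}$ is taken to be sufficiently small. For us, $L_{\min}\le3\rho_+$ suffices.

**Theorem IV.1.** Suppose Assumptions 1 and 2 hold. Let $C_1>0$ and $0<\varepsilon\le\min\{C_1\sqrt{\log d/n},\,(1-C')/2\}$. Let $P$ be Gaussian with

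$$\tilde n\ge16\varepsilon^{-2}\min\{(s_0+1)\log d,\ r+\log d\}.\tag{5}$$

Run Algorithm 1 with $L_{\min}\le3\rho_+$ and $\lambda_{\rm tgt}=8(C_1\sqrt{\bar s}\|\bar\beta\|_2+2\sigma)\sqrt{\log d/n}$. Then, with probability at least $1-4/d$, the output exists and

$$\|\tilde\beta^*-\bar\beta\|_2\le\frac{22\,(C_1\sqrt{\bar s}\|\bar\beta\|_2+2\sigma)}{\rho_--\zeta}\sqrt{\frac{\bar s\log d}{n}}.\tag{6}$$

**Remark IV.2 (Comparison with [1, Theorem V.5]).** Our $\lambda_{\rm tgt}$ is the value fixed in the proof of that theorem, and the probability is the same. The bound there is the right side of (6) plus a positive term. We do not need [1, Assumption 4].

Both sketch sizes used there are covered by (5).

- The size of order $\varepsilon^{-2}(r+\log(1/\delta))$ is covered by the second entry of the minimum. This holds for every $\delta$, because Assumption 2 forces $\log d\le r$ (Appendix C).
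- The final clause takes $C_1^2=\frac{792}{789}c_0s_0C_3^2$, with $c_0=512$ in the proofs of [1]. For $n$ large enough that $\varepsilon=C_1\sqrt{\log d/n}$, any $\tilde n\ge n/C_3^2$ satisfies
$$\tilde n\varepsilon^2\ge\tfrac{792}{789}c_0s_0\log d\ge16(s_0+1)\log d .$$
In fact any $c_0\ge16$ works.

### B. A Deterministic Bound

Theorem IV.1 follows from a statement that involves no randomness.

**Lemma IV.3.** Suppose Assumption 1 holds, $\mu,M>0$, and

- (a) $(\mu+\zeta)\|v\|_2^2\le\|\tilde Xv\|_2^2\le M\|v\|_2^2$ whenever $\|v\|_0\le s_0$;
- (b) $\|\nabla\tilde{\mathcal L}(\bar\beta)\|_\infty\le\lambda_{\rm tgt}/8$;
- (c) $\tilde s>16(M/\mu)^2\bar s$ and $L_{\min}\le2M$.

Then the output of Algorithm 1 exists, and $\|\tilde\beta^*-\bar\beta\|_2\le\frac{11}{8}\lambda_{\rm tgt}\sqrt{\bar s}/\mu$.

Condition (a) needs only constant distortion, and (b) depends on the action of $P$ on only $d$ planes. Treating them separately improves the rate.

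**Corollary IV.4.** Suppose Assumptions 1 and 2 hold, $B\ge\|\bar\beta\|_X$, and $P$ is Gaussian with $\tilde n\ge64(1-C')^{-2}(s_0+1)\log d$. Run Algorithm 1 with $L_{\min}\le3\rho_+$ and $\lambda_{\rm tgt}=8(2\sigma/\sqrt n+8B/\sqrt{\tilde n})\sqrt{\log d}$. With probability at least $1-6/d$,

$$\|\tilde\beta^*-\bar\beta\|_2\le\frac{22}{\rho_--\zeta}\left(\frac{2\sigma}{\sqrt n}+\frac{8B}{\sqrt{\tilde n}}\right)\sqrt{\bar s\log d}.$$

Take $\tilde n=n/C_3^2$ and $B=\sqrt{\rho_+}\|\bar\beta\|_2$, with $C_3$, $\sigma$, $\rho_\pm$, $\zeta$ and $\|\bar\beta\|_2$ fixed. The error is then $O(\sqrt{\bar s\log d/n})$. In this regime the bound of [1] is larger by a factor of order at least $\bar s$, since its $C_1$ grows like $\sqrt{s_0}$.

## V. Conclusion

The estimation guarantee for nonconvex SRO follows from two facts that maintain each other. Closeness to the signal keeps the next iterate sparse, and sparsity supplies the curvature that keeps it close. The sketch enters only through its sparse eigenvalues and the gradient at the signal.

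## References

[1] Y. Yang and P. Li, "Sketching for convex and nonconvex regularized least squares with sharp guarantees," arXiv:2311.01806, November 2023. Numbering refers to this version; a later version appeared at ICLR 2025.

[2] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *J. Mach. Learn. Res.*, vol. 17, 2016.

[3] Z. Wang, H. Liu, and T. Zhang, "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," *Ann. Statist.*, vol. 42, no. 6, pp. 2164–2201, 2014.

[4] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, vol. 23, no. 2, 2013.

[5] R. Eghbali and M. Fazel, "Decomposable norm minimization with proximal-gradient homotopy algorithm," arXiv:1501.06711.

[6] T. Yang, L. Zhang, R. Jin, S. Zhu, and Z.-H. Zhou, "A simple homotopy proximal mapping algorithm for compressive sensing," arXiv:1412.1205.

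[7] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, 2009.

[8] T. Yang, L. Zhang, Q. Lin, and R. Jin, "Fast sparse least-squares regression with non-asymptotic guarantees," arXiv:1507.05185.

[9] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

## Appendix: Proofs

### A. Proofs for Sections II and III

**Proof of Lemma II.2.** We use the following classical bound [9, Theorem II.13]. For $m\ge k$ and $t>0$, all singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

Apply this to $\sqrt{\tilde n}P$ in an orthonormal basis of each subspace, with $t^2=2\log(Kd)$. Outside an event of probability at most $2/d$, the singular values of all these restrictions of $P$ lie in $[1-a,1+a]$, where

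$$a^2=\frac{(\sqrt k+t)^2}{\tilde n}\le\frac{3k+\frac32t^2}{\tilde n}\le\frac{3\varepsilon^2}{16}.$$

The distortion is therefore at most $2a+a^2\le(\frac{\sqrt3}2+\frac3{32})\varepsilon<\varepsilon$. ∎

**Proof of Theorem III.1.** By criticality,

$$u=X^\top y-X^\top X\beta^*\in\partial h_\lambda(\beta^*),\qquad v=X^\top y-\tilde X^\top\tilde X\tilde\beta^*\in\partial h_\lambda(\tilde\beta^*).$$

These vectors satisfy

$$\langle\Delta,u-v\rangle=\|\Delta\|_X^2+\Delta^\top E\tilde\beta^* .$$

This number is at least the left side of (4) by (3). It is at most the right side by the definition of $\theta_{h_\lambda}$. ∎

### B. Proofs for Section IV

**Proof of Lemma IV.3.** Call $\beta$ *sparse* if $\|\beta_{S^c}\|_0\le\tilde s$. Fix $\lambda\ge\lambda_{\rm tgt}$, write $g=g_\lambda$ and $F=F_\lambda$, and put

$$R=\tfrac74\lambda\sqrt{\bar s}/\mu .$$

We first record what (a) and (b) say about $F$. By Assumption 1, for any $\beta$ and $z$,

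$$\nabla g(\beta)-\nabla g(z)=H(\beta-z),\qquad H=\tilde X^\top\tilde X-D,\tag{7}$$

where $D$ is diagonal, depends on $\beta$ and $z$, and has entries in $[0,\zeta]$. By (a), every principal submatrix of $H$ of order at most $s_0$ has its eigenvalues in $[\mu,M]$.

Two sparse vectors together occupy at most $s_0$ coordinates. Integrating (7) along the segment between sparse $\beta$ and $z$ gives

$$\tfrac\mu2\|z-\beta\|_2^2\le g(z)-g(\beta)-\langle\nabla g(\beta),z-\beta\rangle\le\tfrac M2\|z-\beta\|_2^2.\tag{8}$$

For such $\beta$ and $z$, let $u\in\partial F(\beta)$ and $v\in\partial F(z)$. By (7) and monotonicity of $\partial\|\cdot\|_1$, we have $\langle u-v,\beta-z\rangle\ge\mu\|\beta-z\|_2^2$. Hence

$$\mu\|\beta-z\|_2\le\|u-v\|_2.\tag{9}$$

The set $\partial F(\bar\beta)$ is a product over the coordinates.

- For $j\in S$, the factor is the single number $\nabla_j\tilde{\mathcal L}(\bar\beta)+q_\lambda'(\bar\beta_j)+\lambda\operatorname{sign}\bar\beta_j$. Its modulus is at most $9\lambda/8$, by (b) and because $q'_\lambda(\bar\beta_j)\operatorname{sign}\bar\beta_j\in[-\lambda,0]$.
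- For $j\notin S$, the factor is $\nabla_j\tilde{\mathcal L}(\bar\beta)+[-\lambda,\lambda]$, which contains $[-7\lambda/8,7\lambda/8]$.

*Step 1. If $\beta$ is sparse and $\omega_\lambda(\beta)\le\lambda/4$, then $\|\beta-\bar\beta\|_2\le\frac{11}8\lambda\sqrt{\bar s}/\mu$.*

Take $u\in\partial F(\beta)$ with $\|u\|_\infty\le\lambda/4$, and choose $v\in\partial F(\bar\beta)$ equal to $u$ outside $S$. Then $u-v$ is supported on $S$, with entries of modulus at most $11\lambda/8$. Apply (9).

*Step 2. If $\beta$ is sparse, $\|\beta-\bar\beta\|_2\le R$ and $0<L\le2M$, then $\beta^+$ is sparse.*

The minimizer of $\psi$ is given by soft thresholding, so $\beta_j^+\ne0$ exactly when $|L\beta_j-\nabla_jg(\beta)|>\lambda$. For $j\notin S$, (7) with $z=\bar\beta$ gives

$$L\beta_j-\nabla_jg(\beta)=\big[(LI-H)(\beta-\bar\beta)\big]_j-\nabla_j\tilde{\mathcal L}(\bar\beta).$$

Suppose $\beta^+$ is nonzero at every index of a set $J\subseteq S^c$ of size $\tilde s$. The set $T=S\cup\operatorname{supp}\beta\cup J$ has at most $s_0$ elements, so $\|LI-H_{TT}\|_2\le2M$. By (b),

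$$\tfrac78\lambda\sqrt{\tilde s}\le\big\|(LI-H_{TT})(\beta-\bar\beta)_T\big\|_2\le2MR=\tfrac72\,\frac M\mu\,\lambda\sqrt{\bar s}.$$

This says $\tilde s\le16(M/\mu)^2\bar s$, contrary to (c).

*Step 3. If, in addition, $\beta^+$ is accepted, then $\|\beta^+-\bar\beta\|_2\le R$.*

We may assume $\beta^+\ne\beta$. Acceptance and the lower bound in (8) then force $L\ge\mu$.

Put $a=\|\beta-\bar\beta\|_2$ and $b=\|\beta^+-\bar\beta\|_2$. The element of $\partial F(\bar\beta)$ supported on $S$ has norm at most $\frac98\lambda\sqrt{\bar s}\le\mu R$. Therefore

$$F(\bar\beta)-\mu Rb+\tfrac\mu2b^2\ \le\ F(\beta^+)\ \le\ \psi(\beta^+)\ \le\ \psi(\bar\beta)-\tfrac L2b^2\ \le\ F(\bar\beta)+\tfrac{L-\mu}2a^2-\tfrac L2b^2 .$$

The first inequality uses (8) and convexity of $\|\cdot\|_1$. The second is acceptance. The third holds because $\beta^+$ minimizes the $L$-strongly convex function $\psi$. The fourth is (8) again. Rearranging gives

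$$(L+\mu)b^2\le2\mu Rb+(L-\mu)a^2 .$$

If $b>R\ge a$, the right side is strictly less than $(L+\mu)b^2$. Hence $b\le R$.

*Step 4. Induction along the path.*

Suppose stage $t$ starts with $L\le2M$ at a sparse point satisfying $\omega_{\lambda_{t-1}}\le\lambda_{t-1}/4$. This holds for $t=1$, since $\omega_{\lambda_0}(0)=0$. Let $\lambda=\lambda_t$. Since $\frac{11}8\cdot\frac{10}9<\frac74$, Step 1 at $\lambda_{t-1}$ places the starting point within $R$ of $\bar\beta$.

By Step 2 and the upper bound in (8), a trial with $M\le L\le2M$ is accepted. Only values $L<M$ are doubled, so each line search ends and $L\le2M$ persists. By Steps 2 and 3, every iterate of the stage is sparse and within $R$ of $\bar\beta$.

It remains to check termination. Each accepted step satisfies

$$F(\beta^+)\le\psi(\beta^+)\le F(\beta)-\tfrac{L_{\min}}2\|\beta^+-\beta\|_2^2,$$

and $F$ is bounded below on the ball. If the stage runs forever, then $\beta^+-\beta\to0$. Since $\nabla g$ is Lipschitz, the subgradients

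$$\nabla g(\beta^+)-\nabla g(\beta)-L(\beta^+-\beta)\in\partial F(\beta^+)$$

also tend to $0$. Thus every stage with positive tolerance ends, and the induction continues. If $\tau=0$ and the last stage runs forever, (9) shows that its iterates are Cauchy. Their limit is sparse, and it is critical because $\partial F$ has closed graph.

In every case, including $\lambda_0\le\lambda_{\rm tgt}$, the output is sparse and satisfies $\omega_{\lambda_{\rm tgt}}\le\lambda_{\rm tgt}/4$. Step 1 gives the bound. ∎

**Proof of Theorem IV.1.** Consider the spans of all sets of $\min\{s_0,d\}$ columns of $X$. Their number $K$ is at most $(d/e)^{s_0}$, because $s_0!\ge e^{s_0}$ and $d>e$. Thus $s_0+\log(Kd)\le(s_0+1)\log d$.

Apply Lemma II.2 to these spans or to the whole column space, according to which entry of (5) is smaller. With probability at least $1-2/d$, $P$ is an $\varepsilon$-embedding of every such span.

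Put $\mu=(\rho_--\zeta)/2$ and $M=\frac32\rho_+$. Then

$$(1-\varepsilon)\rho_-\ge\tfrac{1+C'}2\rho_-\ge\mu+\zeta,\qquad(1+\varepsilon)\rho_+\le M,\qquad16(M/\mu)^2=144\kappa^2 .$$

So conditions (a) and (c) of Lemma IV.3 hold.

For (b), write

$$\nabla\tilde{\mathcal L}(\bar\beta)=E\bar\beta-X^\top w/\sqrt n .$$

Each $\langle X^j,w\rangle$ is sub-Gaussian with variance proxy $\sigma^2$. Hence $\|X^\top w\|_\infty\le2\sigma\sqrt{\log d}$, except with probability at most $2de^{-2\log d}=2/d$. For each $j$, the vectors $X^j$ and $X\bar\beta$ lie in a common embedded span, so (3) gives

$$\|E\bar\beta\|_\infty\le\varepsilon\|\bar\beta\|_X\le\varepsilon\|\bar\beta\|_1\le C_1\sqrt{\bar s}\,\|\bar\beta\|_2\sqrt{\log d/n}.$$

This proves (b). With probability at least $1-4/d$, Lemma IV.3 therefore applies, and it yields (6) since $\frac{11}8\cdot8\cdot2=22$. ∎

**Proof of Corollary IV.4.** Obtain (a), (c) and the noise bound as above, with $\varepsilon=(1-C')/2$. Apply Lemma II.2 once more, to the $d$ subspaces $\operatorname{span}\{X^j,X\bar\beta\}$, with $\varepsilon'=8\sqrt{\log d/\tilde n}\le1/2$. Its hypothesis holds because $2+2\log d\le4\log d$.

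At the cost of a further failure probability $2/d$, (3) gives $\|E\bar\beta\|_\infty\le\varepsilon'B$. This proves (b), and Lemma IV.3 gives the claim. ∎

### C. The Rank Inequality in Remark IV.2

This inequality is used only to compare sketch sizes with [1]. If $d\le s_0$, then $r=d\ge\log d$.

Otherwise put $k=\tilde s$, so that $r\ge k>144\kappa^2$. The sums of $k$ distinct columns of $X$ lie in an $r$-dimensional ball of radius $\sqrt{k\rho_+}$, at mutual distances at least $\sqrt{2\rho_-}$. Comparing volumes gives

$$(d/k)^k\le\binom dk\le\big(1+\sqrt{2k\kappa}\big)^r\le k^r.$$

Hence $\log d\le(1+r/k)\log k\le2r(\log k)/k\le r$. ∎
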